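# Nearly Tight Bounds on the Number of Switchings Simulated in Mode Scheduling

Claude

*Autonomous unpublished manuscript*

Abstract— **Mode-insertion algorithms optimize a switched system over Euclidean spaces of growing dimension, and one may hope to take most of their steps while the dimension is small. We show that, in the worst case, this saves at most logarithmic factors. We consider systems with $q$ modes and arbitrary state dimension, whose data and first two derivatives are bounded by one, and which are accessed through exact state-costate simulations. Let $S=\min\{\sqrt{q/\varepsilon},1/\varepsilon\}$. Up to polylogarithmic factors, every randomized algorithm that finds an $\varepsilon$-stationary schedule with $\mathrm{poly}(1/\varepsilon)$ simulations must, on some system, simulate $\varepsilon^{-2}$ schedules with at least $S$ switchings each. The bound extends to parallel simulations and to piecewise-constant relaxed controls. Conversely, a deterministic algorithm that inserts and merges modes needs $O(\varepsilon^{-2})$ simulations with $O(S)$ switchings each. If a simulation is charged one plus its number of switchings, the optimal total charge is therefore $\min\{\sqrt q\,\varepsilon^{-5/2},\varepsilon^{-3}\}$, up to polylogarithmic factors.**

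Keywords. Switched Systems, Mode Insertion, Optimal Control, Oracle Complexity, Lower Bounds

## I. INTRODUCTION

Let a switched system with $q\ge2$ modes be given by

$$\dot x\in\{f_\alpha(x)\}_{\alpha\in A},\qquad A=\{1,\dots,q\},\tag{1}$$

where $x\in\mathbb R^n$ and $x(0)=0$, and let its cost be

$$J=\int_0^1L(x)\,dt.\tag{2}$$

A *schedule* consists of a modal sequence $\sigma$ and a vector $\bar\tau$ of switching times. Minimizing $J$ over $\bar\tau$ for a fixed $\sigma$ is the *timing problem* $P_\sigma$.

Axelsson, Wardi, Egerstedt and Verriest [1], [2] alternate between computing a Kuhn-Tucker point of $P_\sigma$ and inserting the mode with the most negative insertion gradient, $\Theta$. Their iterates lie in nested spaces of increasing dimension, and they prove that $\Theta\to0$. The descent estimate in [1] is of order $\varepsilon^4$, so $O(\varepsilon^{-4})$ insertions suffice to reach an *$\varepsilon$-stationary* schedule, meaning one with $\Theta\ge-\varepsilon$. The estimate holds along a piecewise-linear curve, and the existence of a suitable straight direction is left open there.

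The underlying gradient formula is due to [3]. Ref. [4] added constraints and continuous inputs, and Refs. [5], [6] change the mode on many intervals at once. Refs. [7], [8] pass through relaxed controls, whose rounding error is bounded in [9] by a multiple of the mesh width. A general theory of gradually refined discretizations is developed in [10]. We know of no lower bound on the total number of switchings that such methods must simulate.

The nested spaces of [1] make this number a natural measure of work, since a gradient with respect to $N$ switching times requires integration over $N+1$ arcs. We therefore charge $N+1$ for it, and ask for the least total charge at which any algorithm can reach $\varepsilon$-stationarity. Define

$$S(q,\varepsilon):=\min\{\sqrt{q/\varepsilon},\ 1/\varepsilon\}.\tag{3}$$

For data with two bounded derivatives and unrestricted state dimension, the worst-case answer is $\varepsilon^{-2}S(q,\varepsilon)$, up to a power of $\ln(1/\varepsilon)$. The exponent of $1/\varepsilon$ is thus $5/2$ for every fixed number of modes, and it rises to $3$ when $q\ge1/\varepsilon$.

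The main result is the lower bound. Separate bounds on the number of iterations and on the size of the final schedule would not imply it, because an algorithm could refine its schedule only at the end. We construct systems on which every stage of progress requires a long schedule, even if polynomially many short ones are simulated for free. These systems depend on $\varepsilon$, and their state dimension is at most $q+O(\ln^2(1/\varepsilon))$.

The closest earlier lower bound is the $\varepsilon^{-2}$ bound of Carmon et al. [11] for stationary points of smooth functions. We borrow from [11], [12] the idea of a chain of random secrets that can be discovered only in order, and from [13] the idea of making each discovery expensive. The chain of [11] uses at least order $\varepsilon^{-2}$ coordinates, far more than our embedding in a switched system can afford. On the other hand, a box of fixed dimension admits exponents below two [14], [15]. We therefore build a recursive chain that reuses polylogarithmically many coordinates, and couple it to a gate that only rapid switching can open.

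Section II sets up the model and, as a by-product, gives the straight direction sought in [1]. Section III presents the algorithm that attains the upper bound. Section IV proves the lower bound, and Section V concludes.

## II. BACKGROUND

Unless marked otherwise, norms are Euclidean norms and the operator norms they induce. The letter $C$ denotes absolute constants, which may change from line to line. Constants in $O(\cdot)$ are also absolute, and $\mathbf e_i$ is the $i$th unit vector.

**Assumption 2.1.** The functions $L$ and $f_\alpha$, $\alpha\in A$, are of class $C^2$. They and their first two derivatives are bounded in norm by $1$ on $\mathbb R^n$.

A system satisfying the hypotheses of [1] meets this assumption with $1$ replaced by some constant, after time is rescaled and the data are cut off outside the reachable set. Such a replacement affects only the constants in our upper bounds.

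To include relaxation methods, we define a *control* to be a right-continuous, piecewise-constant function $u$ with finitely many pieces, whose values are probability vectors on $A$. Its state and costate satisfy

$$\dot x=\sum_\alpha u_\alpha f_\alpha(x),\qquad \dot p=-\sum_\alpha u_\alpha f_\alpha'(x)^Tp-\nabla L(x),\qquad p(1)=0.\tag{4}$$

By Gronwall's inequality, $\|p\|\le2$. The *size* $N(u)$ is half the total number of jumps of the components $u_1,\dots,u_q$ in $(0,1)$. Schedules are the controls whose values are unit vectors $\mathbf e_\alpha$, and the size of a schedule is its number of switchings. A relaxed control on a mesh of $k$ intervals has size at most $qk/2$.

The insertion gradient of mode $g$ at time $t$ is

$$D_g(t):=H_g(t)-\sum_\alpha u_\alpha(t)H_\alpha(t),\qquad\text{where } H_g:=L(x)+p^Tf_g(x).$$

We use two optimality functions,

$$\Theta(u):=\inf_t\min_gD_g(t),\qquad \bar\Theta(u):=\int_0^1\min_gD_g(t)\,dt.\tag{5}$$

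The first is that of [1]. Since $\min_gD_g(t)\le0$, we have $\Theta\le\bar\Theta\le0$. Our algorithm achieves $\Theta\ge-\varepsilon$, while our lower bound applies even to the weaker goal $\bar\Theta\ge-\varepsilon$.

**Definition 2.1.** A *simulation* of $u$ returns $x(\cdot)$ and $p(\cdot)$, together with the values and all existing derivatives of $L$ and of every $f_\alpha$ at every point $x(t)$. An *algorithm* knows $n,q,\varepsilon$, learns about the system through simulations, and outputs a control. It may use randomness and unlimited computation. Its *work* is the sum of $1+N(u)$ over the simulated controls.

Following the time-scaling approach [16], we describe a schedule as a list of *blocks*. Block $i$ has mode $\alpha_i$ and duration $d_i=\tau_i-\tau_{i-1}\ge0$, where $\sum_i d_i=1$. Adjacent blocks may have the same mode. While mode $\alpha$ is active, (4) gives

$$\dot H_g=\Gamma_{g\alpha}(x,p):=\nabla L^T(f_\alpha-f_g)+p^T(f_g'f_\alpha-f_\alpha'f_g).\tag{6}$$

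In particular, $H_{\alpha_i}$ has a constant value $E_i$ on block $i$. By [3] (see [1, Eq. (7)]), $J$ is continuously differentiable in $\bar\tau$, and $\partial J/\partial\tau_i$ is the value of $p^T(f_{\alpha_i}-f_{\alpha_{i+1}})$ at $\tau_i$, which equals $E_i-E_{i+1}$. Summation by parts shows that the derivative of $J$ along a feasible variation $\xi$ of the durations is $\sum_iE_i\xi_i$.

**Lemma 2.1.** There is an absolute constant $K\ge1$ such that the following hold for every modal sequence and all feasible duration vectors $d$ and $d+\xi$.

(i) $J(d+\xi)\le J(d)+\sum_iE_i\xi_i+K\|\xi\|_1^2$.

(ii) Suppose that blocks $i<j$ have the same mode and are separated by the gap $\omega=\sum_{i<k<j}d_k$. If $\xi=\lambda(\mathbf e_j-\mathbf e_i)$ with $\lambda\in\mathbb R$, then
$$J(d+\xi)\le J(d)+\lambda(E_j-E_i)+K\omega\lambda^2.$$

(iii) For every mode $g$ and every $t$ in block $i$,
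$$H_g(t)\ge\min\{H_g(\tau_{i-1}),H_g(\tau_i)\}-Kd_i^2.$$

*Proof.* Let $d$ and $\tilde d$ be feasible. In both schedules, extend each block $k$ to length $\max\{d_k,\tilde d_k\}$, freezing the state and costate during the added time. The common horizon is at most $2$. The two systems of equations have bounded Lipschitz right-hand sides, which agree outside a set of times of measure $\|d-\tilde d\|_1$. Gronwall's inequality, applied forward to $x$ and then backward to $p$, yields

$$\|(x,p)(\tau_{k-1}+t)-(\tilde x,\tilde p)(\tilde\tau_{k-1}+t)\|\le C\|d-\tilde d\|_1\tag{7}$$

for $0\le t\le\min\{d_k,\tilde d_k\}$. Taking $t=0$ gives $|E_k-\tilde E_k|\le C\|d-\tilde d\|_1$. Integration along the segment from $d$ to $d+\xi$ proves (i).

In the situation of (ii), Eq. (6) gives

$$E_j-E_i=\sum_{i<k<j}\int_0^{d_k}\Gamma_{\alpha_i\alpha_k}\big((x,p)(\tau_{k-1}+t)\big)\,dt.$$

The durations in this sum are constant along the segment, and $\Gamma_{g\alpha}$ is $C$-Lipschitz for $\|p\|\le2$. By (7), $E_j-E_i$ varies by at most $C\omega|\lambda|$ along the segment, and integration proves (ii).

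Finally, (4) and (6) show that $\dot H_g$ is $C$-Lipschitz in time within a block. Hence $H_g$ differs from its chord by at most $Cd_i^2$, which proves (iii). ■

Part (i) answers the question about directions raised in [1]. The appropriate choice is the Frank-Wolfe direction [17] in the simplex of durations, which shrinks all existing blocks proportionally.

**Proposition 2.1.** At a Kuhn-Tucker point of $P_\sigma$, insert a block $i$ of length zero, with a mode and a time that attain $\Theta<0$. Let $d$ be the resulting duration vector, and let $\xi=\mathbf e_i-d$. Then, for every $\lambda\in[0,1]$, the point $d+\lambda\xi$ is feasible and

$$J(d+\lambda\xi)-J(d)\le\lambda\Theta+4K\lambda^2.\tag{8}$$

The first step among $\lambda=1,\frac12,\frac14,\dots$ that passes the Armijo test $J(d+\lambda\xi)-J(d)\le\lambda\Theta/2$ lowers $J$ by at least $\Theta^2/(32K)$.

*Proof.* Feasibility follows from convexity of the simplex. The Kuhn-Tucker conditions give all blocks of positive length a common value $E_j=E$, and splitting a block preserves this. The new block has $E_i=E+\Theta$. Thus $\sum_jE_j\xi_j=\Theta$ and $\|\xi\|_1=2$, so Lemma 2.1(i) gives (8). The test is passed whenever $\lambda\le|\Theta|/(8K)$, a number less than $1$. The accepted step is therefore at least $|\Theta|/(16K)$. ■

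## III. ALGORITHM WITH FEW SWITCHINGS

To bound the work we must also keep the schedules short. By Lemma 2.1(ii), two nearby blocks of the same mode can be merged at very small cost. We merge only blocks of comparable length, as in the logarithmic method for data structures [18].

Let $0<\varepsilon\le1$ and $\lambda:=1/\lceil32K/\varepsilon\rceil$. Let $\bar d$ be the largest of the numbers $\lambda,2\lambda,4\lambda,\dots$ that does not exceed $\max\{\lambda,\sqrt{\lambda/q}\}$. Then

$$K\bar d^{\,2}\le K\lambda\le\varepsilon/32,\qquad 1/\bar d\le C\,S(q,\varepsilon).\tag{9}$$

All block lengths will be positive multiples of $\lambda$, and none will exceed $\bar d$. For $s\in\{\lambda,2\lambda,4\lambda,\dots\}$, a block has *class* $s$ if its length lies in $[s,2s)$. Two blocks are *mergeable* if they have the same mode, the same class $s\le\bar d/4$, and a gap of at most

$$\omega(s):=\frac{\lambda}{2\sqrt{s\bar d}}.$$

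**Algorithm 3.1.**

*Given:* A constant schedule, divided into $\lceil1/\bar d\rceil$ blocks of admissible lengths.

*Step 1.* Simulate the current schedule. If $\Theta\ge-\varepsilon$, output it and stop.

*Step 2.* If there is a mergeable pair, delete the member with the larger value $E_i$, breaking ties arbitrarily. Add its duration to the other member, and return to Step 1.

*Step 3.* Otherwise, find a block $j$, an endpoint $t$ of that block, and a mode $g$ such that $H_g(t)-E_j\le-\varepsilon/2$. Replace the portion of length $\lambda$ at that end of block $j$ by a new block of mode $g$. Delete block $j$ if nothing remains of it, and return to Step 1.

The choice in Step 3 exists by Lemma 2.1(iii) and (9), since $\Theta<-\varepsilon$. A merged block has length less than $4s\le\bar d$, so all lengths remain admissible. A merge may increase $J$, and we therefore measure progress by

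$$\Psi:=J-\frac{\varepsilon}{8\sqrt{\bar d}}\sum_id_i^{3/2}\ \in[-2,1].$$

**Lemma 3.1.** Step 2 does not increase $\Psi$, and Step 3 decreases it by at least $3\varepsilon\lambda/16$.

*Proof.* In Step 2 the linear term in Lemma 2.1(ii) is nonpositive. Hence $J$ increases by at most

$$4K\omega(s)s^2\le\frac{\varepsilon s^{3/2}}{16\sqrt{\bar d}}.$$

The function $(a+b)^{3/2}-a^{3/2}-b^{3/2}$ is increasing in both arguments. Thus $\sum_i d_i^{3/2}$ increases by at least $(2^{3/2}-2)s^{3/2}\ge s^{3/2}/2$, which offsets the increase in $J$.

In Step 3, Lemma 2.1(i) bounds the change in $J$ by $-\varepsilon\lambda/2+4K\lambda^2\le-3\varepsilon\lambda/8$. The sum $\sum_i d_i^{3/2}$ decreases by at most $\frac32\lambda\sqrt{\bar d}$, which adds at most $3\varepsilon\lambda/16$ to $\Psi$. ■

**Lemma 3.2.** The number of blocks never exceeds $1+8/\bar d$.

*Proof.* The bound holds initially, and a block is added only when no pair is mergeable. It suffices to show that there are then at most $8/\bar d$ blocks.

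At most $2/\bar d$ blocks have length at least $\bar d/2$. Every other block has a class $s\le\bar d/4$. If such a class exists, then $\bar d>\lambda$, and hence $q\le\lambda/\bar d^{\,2}$. Consecutive blocks of a given mode and class $s$ are separated by more than $\omega(s)$, so their number is at most $1+1/\omega(s)\le3\sqrt{s\bar d}/\lambda$. Summing over the modes and over the geometric sequence of classes gives at most $6q\bar d/\lambda\le6/\bar d$ blocks. ■

**Theorem 3.1.** Under Assumption 2.1, Algorithm 3.1 outputs a schedule with $\Theta\ge-\varepsilon$ after $O(\varepsilon^{-2})$ simulations. Every simulated schedule has $O(S(q,\varepsilon))$ switchings.

*Proof.* By Lemma 3.1, Step 3 is executed at most $16/(\varepsilon\lambda)=O(\varepsilon^{-2})$ times. Each merge removes a block, so the number of merges exceeds the number of insertions by at most $\lceil1/\bar d\rceil$. Lemma 3.2 and (9) bound the number of switchings. ■

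## IV. LOWER-BOUND ANALYSIS

We first construct a function of finitely many variables that hides a long chain of keys. We then realize it as the cost of a switched system.

Fix three $C^\infty$ functions on $\mathbb R$ with bounded first and second derivatives, as follows.

- The function $\psi$ is odd and nondecreasing, $|\psi|\le3$, and $\psi(t)=t$ on $[-2,2]$.
- The function $\beta$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- The function $\rho$ is even and convex, vanishes on $[-1,1]$, and has $\rho'=1$ on $[2,\infty)$.

Let $1\le\ell\le m$ be integers, and put $R_k:=2^{k/2}$. The variables are a scalar $\zeta$, called the *gate*, and a vector $v\in\mathbb R^{2\ell m}$. The vector $v$ consists of two groups of $m$ coordinates for each *level* $k=1,\dots,\ell$. A *key* is a vector $\kappa\in\{-1,1\}^m$ attached to one group. If that group has level $k$ and coordinates $v_1,\dots,v_m$, the *match* of the key is

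$$s:=\frac1m\sum_{i=1}^m\psi(\kappa_iv_i/R_k)\in[-3,3].\tag{10}$$

We define pairs of functions $(P,\chi)$ recursively. The pair of level $0$ is $(0,\,1-\beta(\zeta))$. A pair of level $k$ is built from two *subpairs* $(P_0,\chi_0)$ and $(P_1,\chi_1)$ of level $k-1$, which use the same variables but have separate keys. It also has two new keys $\kappa,\kappa'$, one for each group of level $k$, with matches $s,s'$. We set

$$\begin{aligned}
P&:=(1-\beta(s))P_0+\beta(s)\big[Y_{k-1}+P_1+R_k\chi_1(s'+3)\big]\\
&\qquad+R_k(s+3)\big[\chi_0+(1-\chi_0)\beta(2s)\big],\\
\chi&:=\beta(s'),
\end{aligned}\tag{11}$$

where $Y_0=0$ and $Y_k=2Y_{k-1}+12R_k$. By induction, $0\le\chi\le1$ and $0\le P\le Y_k$. Summing a geometric series gives $Y_k\le29R_k^2$.

Here $P$ records progress and $\chi$ signals completion. Completing the first subpair exposes $\kappa$. Matching $\kappa$ replaces $P_0$ by its upper bound, which frees the lower coordinates for the second subpair. Completing that subpair exposes $\kappa'$.

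Write the first formula in (11) as $P=\Phi(P_0,P_1,\chi_0,\chi_1,s,s')$. On the stated ranges of the arguments,

$$\begin{gathered}
\Phi_{P_0}=1-\beta(s),\qquad \Phi_{\chi_0}=R_k(s+3)(1-\beta(2s)),\\
\Phi_{P_1}=\beta(s),\qquad \Phi_{\chi_1}=R_k\beta(s)(s'+3),\\
\Phi_s\ge R_k\big[\chi_0+(1-\chi_0)\beta(2s)\big],\qquad \Phi_{s'}=R_k\beta(s)\chi_1.
\end{gathered}\tag{12}$$

The inequality uses $P_0\le Y_{k-1}$. All six derivatives are nonnegative.

**Lemma 4.1.** Every pair of level $k$ satisfies $\partial P/\partial\zeta\le0$, $\|\nabla P\|\le CR_k$, and $\|\nabla^2P\|\le Ck$.

*Proof.* Every $\chi$ is nonincreasing in $\zeta$, so the first assertion follows from (12) by induction.

The functions $\chi_0,\chi_1,s,s'$ have gradients bounded by $C/R_k$ and Hessians bounded by $C/R_k^2$. The first and second derivatives of $\Phi$ in these four arguments are bounded by $CR_k^2$. Since $\Phi_{P_0}+\Phi_{P_1}=1$, the chain rule shows that the gradient bound grows by at most $CR_k$ from level $k-1$ to level $k$. Summation gives the second assertion.

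The only second derivatives of $\Phi$ that involve $P_0$ or $P_1$ and do not vanish are $\Phi_{P_1s}=-\Phi_{P_0s}=\beta'(s)$. By the gradient bounds, they contribute at most $C$ to the Hessian. The Hessian bound therefore grows by at most $C$ per level. ■

From now on $(P,\chi)$ denotes the pair of level $\ell$, unless stated otherwise. With $k(i)$ the level of coordinate $i$, define

$$V(v):=\sum_iR_{k(i)}\,\rho\big(v_i/R_{k(i)}\big),\qquad G:=V-P.$$

We say that a function $U$ is *blocked up to level $k$* at a point if

$$\varsigma\,\partial U/\partial v_i>-1/m$$

for every coordinate $i$ of level at most $k$ and every sign $\varsigma=\pm1$ with $\varsigma v_i\le R_\ell$.

**Lemma 4.2.** If $\zeta\le\frac12$ and $G$ is blocked up to level $\ell$ at $(v,\zeta)$, then $\chi(v,\zeta)=1$.

*Proof.* Fix the point. We prove the following by induction on $k$: if $(P,\chi)$ is any pair of level $k$, $\mu\ge0$ is a constant, and $U=V-P-\mu\chi$ is blocked up to level $k$, then $\chi=1$. For $k=0$ this follows from $\zeta\le\frac12$.

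Let $k\ge1$. We first show that

$$\Phi_s\ge R_k\ \text{ implies }\ s\ge1.\tag{13}$$

For a coordinate in the group of $\kappa$, put $\nu_i=\kappa_iv_i/R_k$. Then

$$\kappa_i\frac{\partial U}{\partial v_i}=\rho'(\nu_i)-\frac{\Phi_s\,\psi'(\nu_i)}{mR_k}.$$

If $\Phi_s\ge R_k$, this is at most $-1$ for $\nu_i\le-2$, and at most $-1/m$ for $-2\le\nu_i\le1$. Since $U$ is blocked, every $\nu_i$ exceeds $1$, and (13) follows. The same argument applies to $s'$, with $\Phi_{s'}+\mu\beta'(s')\ge\Phi_{s'}$ in place of $\Phi_s$.

If $s\le\frac12$, then $\beta(s)=0$. By (12), the derivatives of $U$ in the coordinates of level below $k$ agree, at the given point, with those of $V-P_0-\mu_0\chi_0$ for some constant $\mu_0\ge0$. By induction $\chi_0=1$, so $\Phi_s\ge R_k$. If $s>\frac12$, then $\beta(2s)=1$, and again $\Phi_s\ge R_k$. Hence (13) gives $s\ge1$.

It follows that $\beta(s)=\beta(2s)=1$. The derivatives of $U$ in the lower coordinates therefore agree with those of $V-P_1-\mu_1\chi_1$ for some $\mu_1\ge0$. By induction $\chi_1=1$. Thus $\Phi_{s'}=R_k$, which gives $s'\ge1$ and $\chi=1$. ■

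Order the keys recursively: first those of the first subpair, then $\kappa$, then those of the second subpair, and finally $\kappa'$. There are fewer than $2^{\ell+1}$ keys. Exactly $2^\ell$ of them, including the first, have level $1$.

Let $s_1,s_2,\dots$ be the matches in this order. Then $P=\Pi(s_1,s_2,\dots,\zeta)$, where the function $\Pi$ does not depend on the keys. Let $P^{[j]}$ be obtained by replacing $s_i$ with $0$ for all $i>j$, so that it depends only on the first $j$ keys. A point *misses* a key if the match of that key is less than $\frac14$.

**Lemma 4.3.** Suppose that $(v,\zeta)$ misses all keys after the $j$th. Then $P=P^{[j']}$ near this point for every $j'>j$. If, in addition, key $j+1$ has level $1$ and $\zeta>\frac34$, then $P=P^{[j]}$ near this point.

*Proof.* Regard the matches as independent variables in the region where $s_i<\frac14$ for all $i>j$. This region is a product of intervals. It therefore suffices to show that $\partial\Pi/\partial s_i=0$ for a missed key whenever (a) its predecessor is missed, or (b) it has level $1$ and $\zeta>\frac34$.

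Consider the pair, of level $k$, in which the key is introduced. Because the key is missed, the derivative of that pair's $\chi$ with respect to the match is zero. The derivative of its $P$ is $R_k\chi_0$ for a key of type $\kappa$, and $R_k\beta(s)\chi_1$ for a key of type $\kappa'$.

In case (b), $\chi_0=\chi_1=1-\beta(\zeta)=0$. In case (a) there are three possibilities.

- If $k\ge2$, the relevant factor $\chi_0$ or $\chi_1$ is $\beta$ applied to the predecessor's match, so it vanishes.
- If $k=1$ and the key has type $\kappa'$, its predecessor is $\kappa$, so $\beta(s)=0$.
- If $k=1$ and the key has type $\kappa$, it is the first key of the second subpair of some larger pair. Its predecessor is the key $\kappa$ of that larger pair. By (11), the entire second subpair enters with a factor $\beta(s)$, which vanishes. ■

We next construct the switched system. Put $B:=2m^2\ge2\ell m$. Fix an absolute constant $a\in(0,1]$ with $a\sup|\psi''|\le\frac12$, and put $a_0:=a^2/(4096\pi^3)$. Let $\delta>0$ and an even integer $r$ satisfy

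$$\delta R_\ell\le\tfrac12B^{-3},\qquad 2\le r\le\min\{q,\,a_0/\delta\}.\tag{14}$$

Define $h>0$ by $a^2rh^2=64\pi\delta$. Then (14) gives $8\pi rh\le1$.

We use $r$ distinct modes and let any remaining ones be copies of mode $1$. Adding their weights to $u_1$ leaves $x$, $p$ and $\bar\Theta$ unchanged and does not increase $N(u)$. We may therefore regard controls as having $r$ components.

For $c\in\mathbb R$ and $y\in\mathbb R^r$, define

$$\eta_\alpha(c):=(-1)^\alpha ah\sin\frac{c}{rh},\qquad Q(c,y):=\sum_{\alpha=1}^r\Big[y_\alpha^2-2\eta_\alpha(c)\,h\,\psi(y_\alpha/h)+\eta_\alpha(c)^2\Big].$$

The choice of $a$ gives $\nabla_y^2Q\succeq I$. Both $Q$ and $\nabla_yQ$ vanish at $y=\eta(c)$. Consequently,

$$Q\ge\tfrac12\|y-\eta\|^2,\qquad \nabla_yQ^T(\eta-y)\le-Q.\tag{15}$$

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac13,\infty)$. Fix a smooth function $b_*\ge0$ with compact support in $(0,\frac13)$ and integral $1$. For $i=1,\dots,2\ell m$, put

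$$b_i(c):=B^{-2}\,b_*\Big(B\big(c-\tfrac13\big)-\tfrac{i-1}{3}\Big).$$

These functions have integral $B^{-3}$ and are supported in disjoint intervals $I_i\subset(\frac13,\frac23)$.

The state is $x=(c,y,z,w)\in\mathbb R\times\mathbb R^r\times\mathbb R\times\mathbb R^{2\ell m}$, and mode $\alpha$ is

$$\dot c=1,\qquad \dot y=\mathbf e_\alpha-\tfrac1r\mathbf 1,\qquad \dot z=b(c)Q(c,y),\qquad \dot w_i=(-1)^\alpha b_i(c).\tag{16}$$

The running cost is

$$L:=b_*\big(c-\tfrac23\big)F(w,z),\qquad F(w,z):=\frac1\ell\Big[z+\delta^2G\big(w/\delta,\,z/\delta\big)\Big].\tag{17}$$

Call $(v,\zeta):=(w(1),z(1))/\delta$ the *point of the control* $u$. It does not depend on the keys. The variables $w,z$ are constant after time $\frac23$, and $L$ vanishes near the trajectory until then. Thus $J=F(w(1),z(1))$, and the result of a simulation is determined by $u$ and by the restriction of $P$ to any neighborhood of the point of $u$.

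**Lemma 4.4.** There is an absolute constant $a_1\in(0,1]$ such that the system satisfies Assumption 2.1 after a cutoff away from its trajectories, a linear change of coordinates, and multiplication of $L$ by $a_1$. These operations do not depend on the keys, and they multiply $\bar\Theta$ by $a_1$.

*Proof.* All trajectories satisfy $\|y\|\le1$. We have

$$\|\eta\|\le\sqrt r\,h,\qquad \|\eta'\|\le r^{-1/2},\qquad \|\eta''\|\le r^{-3/2}h^{-1},$$

and the vector with entries $h\psi(y_\alpha/h)$ has norm at most $3\sqrt r\,h$. Since $rh\le1$, differentiation shows that $Q$ and its first two derivatives are bounded by $C$ for $\|y\|\le3$. The same holds for the vector function $(b_i)$, because the supports are disjoint. In particular, $\|(w,z)\|\le C$ on all trajectories.

By Lemma 4.1, (14), and $\delta\sqrt B\le1$, the function $F$ and its first two derivatives are bounded by $C$ on a ball of any fixed absolute radius. Multiplying $Q$ and $F$ by fixed radial cutoffs in $y$ and $(w,z)$, respectively, makes all these bounds global.

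Now scale the coordinates $(c,y)$ by $\frac12$ and the coordinates $(z,w)$ by a small absolute constant. The velocities of $(c,y)$ are constant in each mode, and those of $(z,w)$ depend only on $(c,y)$. The modal functions therefore satisfy Assumption 2.1. Multiplication by a small $a_1$ does the same for $L$. Linear changes of coordinates leave the insertion gradients unchanged. ■

The next lemma refers to the system (16)–(17) before this normalization.

**Lemma 4.5.** Let $(v,\zeta)$ be the point of a control $u$.

(i) If $N(u)\le1/(64\pi h)$, then $\zeta\ge1$.

(ii) If $\bar\Theta(u)>-\delta B^{-4}$, then $(v,\zeta)$ does not miss the last key.

*Proof.* (i) The interval $[0,\frac14]$ contains $\lfloor1/(8\pi rh)\rfloor\ge1/(16\pi rh)$ consecutive full periods of $\eta$. Hence there are at least $1/(16\pi h)$ combinations of a component $\alpha$ and a period. The components of $u$ have at most $1/(32\pi h)$ jumps in total. For at least $1/(32\pi h)$ combinations, therefore, $y_\alpha$ is affine throughout the period.

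The squared distance in $L^2(0,2\pi)$ from the sine to the affine functions is $\pi-6/\pi>1$. Each such combination thus contributes at least $a^2rh^3$ to $\int_0^{1/4}\|y-\eta\|^2dt$. By (15),

$$z(1)\ge\frac{a^2rh^2}{64\pi}=\delta.$$

(ii) Evaluate the derivatives of $F$ at $(w(1),z(1))$. Lemma 4.1 gives $F_z\ge1/\ell$. On $[0,\frac23]$ the costate satisfies

$$p_z=F_z,\qquad p_w=\nabla_wF,\qquad \dot p_y=-F_z\,b\,\nabla_yQ,$$

and $p_y=0$ on $[\frac13,1]$.

Since $r$ is even and $a\le1$, the vector $u^*(t):=\frac1r\mathbf1+\dot\eta(t)$ is a probability vector. Recall that $\min_gD_g\le0$ at all times. Averaging over $g$ with weights $u^*_g$, integrating by parts, and using (15), we obtain

$$\bar\Theta\le\int_0^{1/3}p_y^T(\dot\eta-\dot y)\,dt=F_z\int_0^{1/3}b\,\nabla_yQ^T(\eta-y)\,dt\le-\frac{z(1)}{\ell}.$$

The hypothesis therefore gives $\zeta<\ell B^{-4}\le\frac12$.

Suppose that $G$ is not blocked up to level $\ell$. Then some coordinate $i$ and sign $\varsigma$ satisfy $\varsigma v_i\le R_\ell$ and $\varsigma\,\partial G/\partial v_i\le-1/m$. Choose a mode $g\le r$ with $(-1)^g=\varsigma$. By (14),

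$$\bar\Theta\le\int_{I_i}D_g\,dt=\varsigma F_{w_i}\big(B^{-3}-\varsigma w_i(1)\big)\le-\frac{\delta}{\ell m}\cdot\frac{B^{-3}}2\le-\delta B^{-4},$$

contrary to the hypothesis. Lemma 4.2 now gives $\chi=1$, and $\chi$ is $\beta$ applied to the match of the last key. ■

We grant the algorithm two further abilities. First, it may submit its requests in parallel *rounds*. Second, to reflect the exact timing step of [1], it may make *timing requests*. Such a request specifies a modal sequence $\sigma$ and a starting vector $\bar\tau$. A *timing solver* returns a local minimizer of $P_\sigma$ whose cost does not exceed that of $\bar\tau$. The solver chooses which minimizer to return, and its choice may depend on earlier requests.

We can now state the main result.

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Let $q\ge2$, $0<\varepsilon\le\frac12$ and $M\ge1/\varepsilon$, and suppose that

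$$\hat\varepsilon:=C_0\,\varepsilon\ln^{14}M\le1.$$

Allow simulations of arbitrary controls, and timing requests with fewer than $S(q,\hat\varepsilon)$ switching times. Call a round *large* if it simulates a control of size at least $S(q,\hat\varepsilon)$.

Then there are a timing solver and a finite family of $C^\infty$ systems satisfying Assumption 2.1, with common modal functions and $n\le q+C_0\ln^2M$, such that the following holds. For any randomized algorithm run on a uniformly chosen member of the family, the probability is at most $\frac14$ that all three of these events occur:

1. It makes at most $M$ requests.
2. It uses fewer than $\hat\varepsilon^{-2}$ large rounds.
3. It outputs a control with $\bar\Theta\ge-\varepsilon$.

*Proof.* Set

$$m=\lceil2304\ln M\rceil,\qquad B=2m^2,\qquad \delta=2B^4\varepsilon/a_1.$$

Let $\ell$ be the largest integer and $r$ the largest even integer satisfying (14). Since $B^3\delta\le C\varepsilon\ln^{14}M$, a sufficiently large $C_0$ ensures that these choices exist, with $\ell\ge1$, and that

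$$\hat\varepsilon^{-2}\le\frac{1}{8B^6\delta^2}\le2^\ell\le\varepsilon^{-2}\le M^2.\tag{18}$$

In particular, $\ell\le m$. Moreover, $r\ge\frac12\min\{q,a_0/\delta\}$, and $1/(64\pi h)$ is an absolute multiple of $\sqrt{r/\delta}$. For large $C_0$ we therefore also have

$$1/(64\pi h)\ge S(q,\hat\varepsilon).\tag{19}$$

The family consists of the systems of Lemma 4.4, indexed by all choices of the keys. Their dimension is $2+r+2\ell m$, as required. Draw the keys independently and uniformly. By conditioning on the algorithm's randomness, we may assume that it is deterministic. We extend it arbitrarily to all sequences of answers.

We compare the true run with a *reference run*, which releases keys gradually. After $k<2^\ell$ large rounds, the released keys are those preceding the $(k+1)$st key of level $1$. Thus no key is released initially, the first unreleased key always has level $1$, and the last key is never released.

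Suppose that $j$ keys have been released before a round and $j'$ after it. Then $j'>j$ for a large round, and $j'=j$ otherwise. The reference run answers simulations as if $P$ were $P^{[j']}$. It answers a timing request with the lexicographically first global minimizer of $P_\sigma$ for the cost built from $P^{[j]}$. We stop the run if it is about to violate condition 1 or 2. By (18), it is well defined.

Call the reference run *good* if it has both of the following properties.

- The points of all simulated controls, starting schedules and returned minimizers miss every key that was unreleased at the start of their round.
- The point of the output, if there is one, misses every key that is still unreleased.

At most $2M+1$ points are involved. The reference answers use only released keys, so each key may be drawn at the moment of its release. Conditionally on the preceding history, each of these points is therefore fixed, while the keys it must miss are uniform. By (10), each relevant match is an average of $m$ independent, centered variables in $[-3,3]$. Hoeffding's inequality bounds the probability that it reaches $\frac14$ by $e^{-m/288}\le M^{-8}$. Hence

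$$\Pr(\text{the reference run is not good})\le(2M+1)\,2^{\ell+1}M^{-8}\le6M^{-5}<\tfrac14.\tag{20}$$

Define the true timing solver to give the reference answer whenever that answer is defined and valid for the true system, and a true global minimizer otherwise. We claim that a good reference run coincides with the true run for as long as it lasts.

In a large round, the first assertion of Lemma 4.3 shows that all simulations are answered correctly. In any other round, (19) and Lemma 4.5(i) give $\zeta\ge1$ for every simulated control, so the second assertion of Lemma 4.3 applies. That assertion also applies to the starting schedule and the returned schedule of every timing request. The true and reference costs agree near both schedules, since the point of a schedule depends continuously on $\bar\tau$. The reference answer is therefore a true local minimizer whose cost does not exceed the starting cost. The claim follows by induction on the rounds.

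Suppose finally that the reference run is good and that conditions 1 and 2 hold. Then the point of the output misses the last key. By Lemmas 4.4 and 4.5(ii), the output satisfies

$$\bar\Theta\le-a_1\delta B^{-4}=-2\varepsilon,$$

so condition 3 fails. Together with (20), this proves the theorem. ■

Let $W(q,\varepsilon)$ be the infimum of the worst-case expected work over all algorithms in the sense of Definition 2.1 that succeed with probability at least $\frac12$ on every $q$-mode system satisfying Assumption 2.1, in every state dimension. Success may mean either a schedule with $\Theta\ge-\varepsilon$ or a control with $\bar\Theta\ge-\varepsilon$.

**Corollary 4.1.** With either meaning of success, for all $q\ge2$ and all $\varepsilon$ below an absolute positive constant,

$$\frac{\min\{\sqrt q\,\varepsilon^{-5/2},\ \varepsilon^{-3}\}}{C\ln^{42}(1/\varepsilon)}\ \le\ W(q,\varepsilon)\ \le\ C\min\{\sqrt q\,\varepsilon^{-5/2},\ \varepsilon^{-3}\}.$$

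*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.1 with $M=\varepsilon^{-3}$. With probability at least $\frac14$, the algorithm either makes more than $\varepsilon^{-3}$ simulations or uses at least $\hat\varepsilon^{-2}$ large rounds. In both cases its work is at least

$$\hat\varepsilon^{-2}S(q,\hat\varepsilon)\ge(\varepsilon/\hat\varepsilon)^3\,\varepsilon^{-2}S(q,\varepsilon).$$

Some member of the family therefore requires expected work of at least one quarter of this amount. ■

## V. CONCLUSIONS

For systems with two bounded derivatives and unrestricted state dimension, the optimal work of finding an $\varepsilon$-stationary schedule by simulations is $\min\{\sqrt q\,\varepsilon^{-5/2},\varepsilon^{-3}\}$, up to logarithmic factors. An algorithm that inserts and merges modes attains this order without solving any timing problem. Other insertion rules, randomization, and adaptive meshes for piecewise-constant relaxed controls cannot improve the exponents.

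The power of the logarithm has not been optimized. The hard systems have a dimension that grows with the accuracy, and only their first two derivatives are bounded uniformly. The optimal work in a fixed state dimension, or under bounds on higher derivatives, is not determined here.
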